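# Condition Measures and the Parametric Complexity of the Central Trajectory of a Linear Program

Claude

*Autonomous unpublished manuscript*

**Abstract**

For a data instance $d=(A,b,c)$, the central trajectory is traced, as $\mu>0$ varies, by the primal and dual solutions of

$$(P_\mu(d)):\qquad \min\Big\{c^Tx-\mu\sum_j\ln x_j:\ Ax=b,\ x>0\Big\}.$$

Nunez and Freund used Renegar's condition number to bound how fast these solutions can move with $d$. We ask how often they can move that fast. For a parametric family of well-posed instances and a fixed $\mu$, we count the Newton neighborhoods needed to cover the solutions. Pointwise sensitivity bounds give at best order $1/\mu$ for each parameter.

For $k$ parameters that move $b$ and $c$, or that move any $k$ entries of $d$ independently, the count is $O(\mu^{-k/2})$, and this exponent is optimal. Along a segment on which $A$ changes by a matrix of rank $r$, with $b$ and $c$ changing arbitrarily, the exponent of $1/\mu$ is at most $1-\Omega(r^{-1/2})$. The latter bound also holds for piecewise linear approximation of the optimal value. These bounds depend on the condition measures and on the size of the change. They hold in all norms and involve the dimensions only through the duality gap.

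The worst-case exponent exceeds $1/2$ as soon as one entry of $A$ moves together with $b$ and $c$, and for large $r$ it is at least $1-O(r^{-1/3}\ln r)$. The programs that show this have size and condition number polylogarithmic in $1/\mu$.

## 1 Introduction, notation, and main results

Let $d=(A,b,c)$ with $A\in\Re^{m\times n}$. For $\mu>0$, the *central point* of $d$ is the solution $(x,y,s)$ of

$$Ax=b,\qquad A^Ty+s=c,\qquad x_js_j=\mu\ \ (j=1,\dots,n),\qquad x,s>0. \tag{1}$$

Let $z_\mu(d)$ be the optimal value of $(P_\mu(d))$. For $\mu=0$, the central point is the limit of the trajectory, and $z_0(d)$ is the value of the linear program.

Fix arbitrary norms on $\Re^n$ and $\Re^m$, and put $\|d\|=\max\{\|A\|,\|b\|,\|c\|_*\}$, using the operator norm for $A$. Let $\rho(d)$ be the distance from $d$ to the instances that are not both strictly primal feasible and strictly dual feasible. We call $d$ *well-posed* if $\rho(d)>0$. Its condition number [16] is then $\mathcal C(d)=\|d\|/\rho(d)\ge1$, and for $\mu>0$ its central point is unique and smooth in the data. Theorem 3.1 of Nunez and Freund [15] states that

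$$\|x\|,\ \|y\|_*\ \le\ \mathcal K_\mu(d):=\mathcal C(d)^2+\frac{n\mu}{\rho(d)}. \tag{2}$$

This extends to $\mu=0$ by taking limits.

The sensitivity bounds in Section 4 of [15] diverge as $\mu\to0$. Some divergence is necessary, since a change of order $\mu$ in the data can move $x$ by a constant. For parametric programming and warm starts, one needs to know how many such moves a family of instances can contain. That number is the subject of this paper.

For central points of $d$ and $d'$ at the same $\mu$, define $D(d,d')=x^Ts'+x'^Ts-2n\mu$. When $\mu>0$,

$$D(d,d')=\mu\sum_j\frac{(x_j-x_j')^2}{x_jx_j'}.$$

If $D(d,d')\le\mu/25$, Newton's method for $d'$ converges quadratically from the central point of $d$ (Lemma 2.2).

A *family* is a set of well-posed instances

$$d(\theta)=d+\theta_1\Delta_1+\dots+\theta_k\Delta_k,\qquad\theta\in[0,1]^k,$$

with directions $\Delta_l=(\Delta A_l,\Delta b_l,\Delta c_l)\ne0$. We associate with it the constants

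$$\mathcal K=\max_\theta\mathcal K_\mu(d(\theta)),\qquad\Lambda=3\mathcal K^2\max_l\|\Delta_l\|.$$

Its *covering number* $N_\mu$ is the least number of sets that cover $[0,1]^k$ and within each of which $D\le\mu/25$ for all pairs. Thus $N_\mu$ stored points provide a warm start for every member of the family. A *segment of rank $r$* is a family with $k=1$ and $\operatorname{rank}\Delta A_1=r$.

Let $\alpha_r$ be the infimum of those $\alpha$ for which a bound $N_\mu\le\operatorname{poly}(n,\mathcal K)(1+\Lambda/\mu)^\alpha$ holds for all $\mu>0$ and all segments of rank at most $r$. Pointwise estimates give only $\alpha_r\le1$. Theorems 3.1, 4.1 and 5.1 show that, for absolute constants $g_1,g_2>0$ and all $r\ge1$,

$$\alpha_0=\tfrac12,\qquad\tfrac12<\alpha_r<1,\qquad 1-\frac{g_2\ln(r+1)}{r^{1/3}}\ \le\ \alpha_r\ \le\ 1-\frac{g_1}{\sqrt{r+2}}. \tag{3}$$

We do not determine $\alpha_1$, and we do not close the gap between the powers $1/3$ and $1/2$ of $r$. Our results count neighborhoods; they are not running-time bounds.

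Murty [12] showed that exact parametric linear programming can require exponentially many pieces. For approximate solutions, Giesen, Jaggi and Laue [5] obtain $O(1/\epsilon)$ pieces for general parametrized convex problems over a simplex. The warm-start analysis of Yildirim and Wright [20], which builds on [15], tolerates perturbations proportional to $\mu$.

Square-root bounds are classical when the optimal value is convex or concave in the parameters; see Dudley [4], Rote [17], and Giesen et al. [6]. This covers changes in $b$ alone or in $c$ alone. Recently, Nemesch et al. [13] have given approximation algorithms for parametric right-hand sides, and Boveroux et al. [3] have studied the complexity of parametric constraint matrices. Convexity is lost when $b$ and $c$ move together or when $A$ moves. For general linear programs in those cases we know of no earlier bound with exponent below one per parameter.

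Section 2 compares pairs of central points. Section 3 proves the square-root bounds. Section 4 proves the upper bound for rank $r$, by way of an inequality for low-rank matrices with a triangular sign pattern. Section 5 contains the lower bounds.

## 2 Properties of pairs of central points

For a direction $\Delta=(\Delta A,\Delta b,\Delta c)$, let

$$\Phi_\Delta(x,y)=\Delta c^Tx+\Delta b^Ty-y^T\Delta A\,x.$$

Part (i) of the first lemma is the inequality used to prove Theorem 4.3 of [15]. Part (ii) identifies its slack.

**Lemma 2.1** *Let $d$ and $d'=d+\Delta$ be well-posed, with central points $(x,y,s)$ and $(x',y',s')$ at $\mu\ge0$. Then*

*(i) $\Phi_\Delta(x',y)\le z_\mu(d')-z_\mu(d)\le\Phi_\Delta(x,y')$,*

*(ii) $D(d,d')=\Phi_\Delta(x,y')-\Phi_\Delta(x',y)$.*

**Proof:** The linear equations in (1) give

$$(x-x')^Ts'=c^Tx-c'^Tx'+\Phi_\Delta(x,y').$$

The left side is at least $\mu\sum_j\ln(x_j/x_j')$ if $\mu>0$, and is nonnegative if $\mu=0$. This gives the upper bound in (i). Exchanging $d$ and $d'$ gives the lower bound, and adding the two identities gives (ii).
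**q.e.d.**

The second lemma is a standard Newton estimate.

**Lemma 2.2** *If $\mu>0$ and $D(d,d')\le\mu/25$, then Newton's method for the system (1) of $d'$, started at $(x,y,s)$, converges quadratically to $(x',y',s')$.*

**Proof:** For an iterate $(x,s)$, put $u_j=x_j/x_j'-1$, $v_j=s_j/s_j'-1$, and $\omega^2=\|u\|_2^2+\|v\|_2^2$. Initially $\omega^2\le(D/\mu)(2+D/\mu)<1/9$. The next iterate satisfies

$$(1+v_j)u_j^++(1+u_j)v_j^+=u_jv_j,\qquad(u^+)^Tv^+=0.$$

Divide the first equation by $\sqrt{(1+u_j)(1+v_j)}$, square, and sum. For $\omega\le1/3$ this yields $\frac12\omega_+^2\le\frac9{16}\omega^4$.
**q.e.d.**

## 3 Square-root bounds on the number of changes

Call a direction *elementary* if either $\Delta A=0$, or $\Delta A$ has rank one and $\Delta b=0$, $\Delta c=0$. A change in any single entry of $d$ is elementary.

**Theorem 3.1** *Consider a family with $k$ elementary directions, and let $\mu\ge0$ and $\tau>0$. Then $[0,1]^k$ can be partitioned into at most $(2+5\sqrt{k\Lambda/\tau})^k$ sets within each of which $D\le\tau$. In particular, for $\mu>0$,*

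$$N_\mu\le\big(2+25\sqrt{k\Lambda/\mu}\,\big)^k.$$

The exponent $k/2$ cannot be lowered (Remark 1). The proof adapts Minty's parametrization of monotone maps [11]. For a direction in $A$, an angle takes the place of the monotone map.

**Proof of Theorem 3.1:** By Lemma 2.1, $D=\sum_l(\theta_l'-\theta_l)\Omega_l$, where $\Omega_l=\Phi_{\Delta_l}(x,y')-\Phi_{\Delta_l}(x',y)$.

If $\Delta A_l=0$, then $\Omega_l=F_l(\theta')-F_l(\theta)$, where $F_l=\Delta b_l^Ty-\Delta c_l^Tx$. By (2), $|F_l|\le\Lambda$. Put $\phi_l=1+F_l/\Lambda\in[0,2]$.

If $\Delta A_l=uv^T$, normalize so that $\|u\|=\|v\|_*$, and write

$$(u^Ty,\ v^Tx)=\varrho(\cos\phi_l,\ \sin\phi_l),\qquad\phi_l\in[0,2\pi).$$

Then $\varrho^2\le\Lambda$ and $\Omega_l=\varrho\varrho'\sin(\phi_l'-\phi_l)$.

In both cases, if $\phi_l$ and $\phi_l'$ lie in the same half of $[0,2\pi)$, then $\Omega_l=w\Lambda(\phi_l'-\phi_l)$ for some $w\in[0,1]$. With $\zeta_l=\theta_l+\phi_l$, it follows that

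$$(\theta_l'-\theta_l)\Omega_l\le\tfrac14\Lambda(\zeta_l'-\zeta_l)^2.$$

For each $l$, classify $\theta$ by the half that contains $\phi_l$, and by the position of $\zeta_l$ in a subdivision into intervals of length $h=2\sqrt{\tau/(k\Lambda)}$. There are at most $2\lceil(1+\pi)/h\rceil$ possibilities for each $l$, and $D\le\tau$ within each class.
**q.e.d.**

When $A$ is fixed, interpolation can replace Newton's method.

**Theorem 3.2** *Consider a family with $\Delta A_l=0$ for all $l$, and let $\mu,\tau>0$. There is a list of at most $(2+\sqrt{k\Lambda/\tau})^k$ central points such that, for every $\theta$, some convex combination of them is primal and dual feasible for $d(\theta)$ with duality gap at most $n\mu+\tau$.*

Since $\mu$ may be arbitrarily small, $O(\epsilon^{-k/2})$ stored solutions solve the entire family to accuracy $\epsilon$, whatever the dimensions.

**Proof of Theorem 3.2:** Let $f=F/\Lambda$, with $F$ as above. Take a grid on $[-1,2]^k$ that includes the corners and has spacing at most $h=4\sqrt{\tau/(k\Lambda)}$. For each grid point $\zeta$, Brouwer's theorem gives a point $\theta^\zeta$ equal to the Euclidean projection of $\zeta-f(\theta^\zeta)$ onto $[0,1]^k$. Store the central points of the instances $d(\theta^\zeta)$.

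Fix $\theta\in[0,1]^k$. Given $v\in\Re^k$, let $\zeta$ be a grid point nearest to $\theta+v$, and write $u=\theta^\zeta-\theta$ and $f_l=f_l(\theta^\zeta)$. If $\theta_l+v_l>2$, then $\theta_l^\zeta=1$ and $v_l>1$, so $u_l(f_l-v_l)\le0$. The same conclusion holds if $\theta_l+v_l<-1$. Otherwise the projection inequality gives

$$u_l(f_l-v_l)\le u_l(\zeta_l-\theta_l-v_l-u_l)\le h^2/16.$$

Hence $\min_\zeta(\theta^\zeta-\theta)^T(f(\theta^\zeta)-v)\le\tau/\Lambda$ for every $v$. By linear programming duality there are convex weights $w_\zeta$ with

$$\sum w_\zeta\theta^\zeta=\theta,\qquad\sum w_\zeta(\theta^\zeta-\theta)^TF(\theta^\zeta)\le\tau.$$

The corresponding combination is feasible for $d(\theta)$. Its gap exceeds $n\mu$ by $\frac12\sum w_\zeta w_{\zeta'}D(d(\theta^\zeta),d(\theta^{\zeta'}))$, which equals the second sum above.
**q.e.d.**

For an arbitrary direction, the square-root bound holds on average.

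**Theorem 3.3** *Use Euclidean norms and let $\mu>0$. Translate a segment with direction $\Delta$ by adding independent random variables, uniform on $[-\sigma,\sigma]$, to the entries of $b$ and $c$. Suppose that all instances that can arise are well-posed and satisfy $\mathcal K_\mu\le\mathcal K$. Then*

$$\mathbb E\,N_\mu\le1+17\|\Delta\|\sqrt{\frac{(m+n)\mathcal K^3}{\sigma\mu}}.$$

**Proof:** Let $J$ be the Jacobian of $(y,-x)$ with respect to $(b,c)$. Differentiating (1) in a direction $w$ of $(b,c)$ gives

$$\mu\sum_j(\dot x_j/x_j)^2=-\dot x^T\dot s=w^TJw.$$

Thus $J+J^T$ is positive semidefinite, and $w^TJw\le\|w\|_2^2\operatorname{tr}J$. The derivative along $\Delta$ equals the derivative along $w=(\Delta b-\Delta Ax,\ \Delta c-\Delta A^Ty)$, for which $\|w\|_2^2\le8\mathcal K^2\|\Delta\|^2$.

Integrating each diagonal entry of $J$ in its own variable gives $\mathbb E\operatorname{tr}J\le(m+n)\mathcal K/\sigma$. So the curve $(\ln x_j)_j$ has expected length at most $\|\Delta\|\sqrt{8(m+n)\mathcal K^3/(\sigma\mu)}$. Within an arc of length $1/6$ we have $D\le\mu/25$.
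**q.e.d.**

## 4 Bounds for changes of given rank in the constraint matrix

The main upper bound is the following.

**Theorem 4.1** *There is an absolute constant $g_1>0$ with the following property. For every segment $d(t)$ of rank $r$, every $\mu\ge0$ and every $\tau>0$, the interval $[0,1]$ can be divided into at most*

$$1+7\sqrt{r+2}\,\Big(\frac\Lambda\tau\Big)^{1-g_1/\sqrt{r+2}}$$

*intervals, on each of which $D\le\tau$ for all pairs and $z_\mu(d(t))$ is within $\tau$ of its chord.*

Taking $\tau=\mu/25$ bounds $N_\mu$. Taking $\mu=0$ bounds the number of linear pieces needed to approximate the optimal value.

The proof rests on a fact about matrices. Call a square matrix $H$ *ordered* if $(j-i)H_{ij}\ge0$ for all $i,j$. Let $\gamma(H)$ be the least $\gamma$ for which $H_{ij}=\langle p_i,q_j\rangle$ with Euclidean vectors of squared length at most $\gamma$. If $H$ has order $N$, let $T_k(H)$ be $1/N$ times the sum of all but its $k$ largest singular values. Equivalently, $NT_k(H)$ is the trace-norm distance from $H$ to the matrices of rank at most $k$.

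We collect the known facts that are needed; see [9] for (i) and [19] for the concavity in (iii).

**Proposition 4.1**

*(i) The function $\gamma$ is a norm, is at most the spectral norm, and does not increase on submatrices. Moreover $T_0(H)\le\gamma(H)$ and*

$$\max|H_{ij}|\le\gamma(H)\le\sqrt{\operatorname{rank}H}\,\max|H_{ij}|.$$

*(ii) The trace norms of the diagonal blocks of a matrix sum to at most its trace norm. Hence the average of $T_k$ over equal diagonal blocks of $H$ is at most $T_k(H)$.*

*(iii) For positive semidefinite $X,Y$, each singular value of $X^{1/2}Y^{1/2}$ is nondecreasing in $X$ and in $Y$, and their sum $\Psi(X,Y)$ is jointly concave. If $H_{ij}=\langle p_i,q_j\rangle$, and $X,Y$ are the averages of $p_ip_i^T$ and $q_jq_j^T$, then $X^{1/2}Y^{1/2}$ and $H/N$ have the same nonzero singular values.*

*(iv) (Hilbert's inequality.) The matrix with zero diagonal and off-diagonal entries $1/(j-i)$ has spectral norm at most $\pi$.*

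The next lemma halves the effective rank of an ordered matrix by passing to a diagonal block. Testing a triangular sign pattern against Hilbert's matrix is an idea of Kwapień and Pełczyński [8], and repeated halving of the rank is familiar from communication complexity [10, 14]. Here we apply Hilbert's inequality to truncated third moments as well as to the entries.

**Lemma 4.1** *Let $k,L\ge1$ be integers. Let $H$ be ordered, with $\gamma(H)\le1$ and with order divisible by $2^L$. Split its indices into $2^L$ equal consecutive blocks. Then some diagonal block $H'$ satisfies*

$$T_{\lfloor k/2\rfloor}(H')\le T_k(H)+4k^{1/4}L^{-1/2}.$$

**Proof:** Write $H_{ij}=\langle p_i,q_j\rangle$ with vectors of length at most one. Put $M=2^L$ and $\lambda=4/k$. Number the blocks $a=1,\dots,M$, and let $\mathbb E_a$ denote the average over block $a$.

For $i$ in block $a$, let $\tilde p_i$ be the projection of $p_i$ onto the sum of the eigenspaces of $\mathbb E_app^T$ with eigenvalue at most $\lambda$. Fewer than $k/4$ dimensions are removed, since the trace is at most one. Put

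$$X_a=\mathbb E_a\tilde p\tilde p^T=\mathbb E_ap\tilde p^T\preceq\mathbb E_app^T.$$

Define $\tilde q_j$ and $Y_a$ in the same way, and let $\tilde H_{ij}=\langle\tilde p_i,\tilde q_j\rangle$. The $a$-th diagonal blocks $H_a$ and $\tilde H_a$ differ by a matrix of rank less than $k/2$. Therefore

$$T_{\lfloor k/2\rfloor}(H_a)\le\Psi(X_a,Y_a). \tag{4}$$

Let $a\ne a'$, and let $\mathbb E$ average over $i$ in block $a$ and $j$ in block $a'$. Then

$$0\le\operatorname{tr}(X_aY_{a'})=\mathbb E\,H_{ij}\tilde H_{ij}\le\tfrac12\,\mathbb E\,|H_{ij}|\big(\lambda^{1/2}+\lambda^{-1/2}\tilde H_{ij}^2\big).$$

Because $H$ is ordered, $|H_{ij}|/|a'-a|=H_{ij}/(a'-a)$. Furthermore,

$$\mathbb E\,H_{ij}=\langle\mathbb E_ap,\mathbb E_{a'}q\rangle,\qquad\mathbb E\,H_{ij}\tilde H_{ij}^2=\langle U_a,V_{a'}\rangle,$$

where $U_a=\mathbb E_a\,p\otimes\tilde p\otimes\tilde p$ and $V_a=\mathbb E_a\,q\otimes\tilde q\otimes\tilde q$. Averaging over independent $i,i'$ in block $a$ gives

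$$\|U_a\|^2=\mathbb E\langle p_i,p_{i'}\rangle\langle\tilde p_i,\tilde p_{i'}\rangle^2\le\operatorname{tr}X_a^2\le\lambda,$$

and likewise $\|V_a\|^2\le\lambda$. Two applications of Hilbert's inequality now yield

$$\sum_{a\ne a'}\frac{\operatorname{tr}(X_aY_{a'})}{|a'-a|}\le\pi M\sqrt\lambda. \tag{5}$$

Also $\operatorname{tr}(X_aY_a)\le\min\{\lambda,1\}\le\sqrt\lambda$.

For $l=1,\dots,L$, collect the blocks into consecutive groups $B$ of $2^l$ blocks each. Let $X_B,Y_B$ be the averages of $X_a,Y_a$ over $B$, and let $S_l$ be the average of $\operatorname{tr}(X_BY_B)$ over the groups. A pair $(a,a')$ in a common group has weight $2^{-l}/M$ in $S_l$, and it can be in a common group only if $2^l>|a'-a|$. So (5) gives

$$\sum_lS_l\le(2\pi+1)\sqrt\lambda\le16/\sqrt k.$$

Fix $l$ with $S_l\le16/(L\sqrt k)$.

Bound the $k$ largest singular values of $X_B^{1/2}Y_B^{1/2}$ by the Cauchy-Schwarz inequality, and the others by Proposition 4.1(iii). With $H_B$ the diagonal block of $H$ belonging to $B$, this gives

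$$\Psi(X_B,Y_B)\le\sqrt{k\operatorname{tr}(X_BY_B)}+T_k(H_B).$$

By concavity and Proposition 4.1(ii), the average of $\Psi(X_a,Y_a)$ over all $a$ is at most $\sqrt{kS_l}+T_k(H)$. The lemma follows from (4).
**q.e.d.**

**Lemma 4.2** *There is an absolute constant $g_3$ with the following property. Let $H$ be an ordered matrix of order $N$ with $\gamma(H)\le1$ and $H_{ii}\ge\eta>0$ for all $i$. Suppose that $H=H^0+E$, where $\gamma(E)\le\eta/16$ and $H^0$ has rank at most $R\ge1$. Then*

$$N\le(2/\eta)^{g_3\sqrt R}.$$

When $E=0$, the vectors $q_j$ are $\eta$-separated in dimension $R$, so a volume argument gives an exponent of order $R$. The lemma reduces this to order $\sqrt R$.

**Proof:** We may assume that $R$ is a power of two. For $k=R,R/2,\dots,1$, put $L_k=\lceil g(Rk)^{1/4}\rceil$. For a large enough absolute constant $g$,

$$\sum_k4k^{1/4}L_k^{-1/2}\le4g^{-1/2}\sum_k(k/R)^{1/8}\le\tfrac1{16}.$$

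Moreover $L:=\sum_kL_k=O(\sqrt R)$.

Consider a principal submatrix of order $N'\ge2^L$ whose norm $\gamma$ is at most $\gamma_0$. It is ordered, and $\gamma_0\ge\eta$. Discard fewer than half of its indices so that its order is divisible by $2^L$. After division by $\gamma_0$, it has $T_R\le1/16$.

Apply Lemma 4.1 successively with the pairs $(k,L_k)$. The result is a principal submatrix of $H$ of order at least $N'/2^{L+1}$ with $T_0\le\gamma_0/8$. Its singular value decomposition gives a factorization in which the average of $\|p_i\|^2+\|q_i\|^2$ is at most $\gamma_0/4$. For at least half of the indices this sum is at most $\gamma_0/2$.

We have thus halved the bound on $\gamma$ while dividing the order by at most $2^{L+2}$. If $N\ge2^{(L+2)h}$, this can be done $h$ times starting from $H$, and then $2^{-h}\ge\eta$. Hence $N\le(2/\eta)^{L+2}$.
**q.e.d.**

**Proof of Theorem 4.1:** Let $\Delta$ be the direction of the segment. Write $z(t)=z_\mu(d(t))$ and $\Phi(t,t')=\Phi_\Delta(x(t),y(t'))$. By (2), $|\Phi|\le\Lambda$. Every matrix of the form $[\Phi(t_i,t_j')]$ has rank at most $r+2$. Let $z[t,t']$ denote the difference quotient of $z$. Lemma 2.1 gives

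$$\Phi(t',t)\le z[t,t']\le\Phi(t,t')\qquad(t<t'). \tag{6}$$

In particular, $z$ is $\Lambda$-Lipschitz.

Call an interval $I$ *good* if

$$|I|\,\big(\Phi(t_1,t_2)-\Phi(t_4,t_3)\big)\le\tau$$

for all $t_1<t_2$ and $t_3<t_4$ in $I$. On a good interval, $D\le\tau$ by Lemma 2.1(ii). By (6), any two difference quotients there differ by at most $\tau/|I|$, so $z$ is within $\tau$ of its chord. Put $W=\Lambda/\tau$. Every interval of length at most $1/(2W)$ is good.

Cut $[0,1]$ into $N_0\le2W$ intervals of length $h=1/N_0$. Put $U=W/N_0\ge1/2$ and $G=\lceil128\pi U\rceil$. Of the intervals that are not good, keep every $G$-th, starting with the first, and call these $I_1,\dots,I_N$. Choose points $t_1^i<t_2^i$ and $t_3^i<t_4^i$ that violate the condition in $I_i$, and define

$$H^0_{ij}=\Phi(t_1^i,t_2^j)-\Phi(t_4^j,t_3^i).$$

This matrix has rank at most $2r+4$, entries bounded by $2\Lambda$, and diagonal entries greater than $\tau/h=\Lambda/U$.

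For $i\ne j$, compare $H^0_{ij}$ with $z[t_1^i,t_2^j]-z[t_3^i,t_4^j]$. By (6), it is at least this number when $i<j$, and at most this number when $i>j$. The distance between $I_i$ and $I_j$ is at least $G|j-i|h/2$. On $I_i\times I_j$, the difference quotient is Lipschitz in each variable with constant $2\Lambda$ divided by that distance. So the number in question has absolute value at most $8\Lambda/(G|j-i|)$.

It follows that $H=H^0+E$ is ordered, where

$$E_{ij}=\frac{8\Lambda}{G(j-i)}\quad(i\ne j),\qquad E_{ii}=0.$$

Put $\nu=\sqrt{r+2}$. Proposition 4.1 gives $\gamma(E)\le\Lambda/(16U)$ and $\gamma(H)\le3\nu\Lambda$. Apply Lemma 4.2 to $H/(3\nu\Lambda)$ with $\eta=1/(3\nu U)$ to obtain

$$N\le(6\nu U)^{\sqrt2g_3\nu}.$$

At most $GN$ intervals are not good, and each can be cut into $\lceil2U\rceil$ good ones. Since $6\nu U\ge4$, this produces at most $(6\nu U)^\beta$ pieces, where $\beta=\nu/g_1-1$ and $g_1$ is a sufficiently small absolute constant.

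Finally, take $N_0=\lceil6\nu W^{\beta/(\beta+1)}\rceil$. If $N_0>2W$, all $N_0$ intervals are already good. Otherwise $(6\nu U)^\beta\le W^{\beta/(\beta+1)}$. In either case there are at most $1+7\nu W^{1-g_1/\nu}$ intervals.
**q.e.d.**

## 5 Lower bounds for small, well-conditioned instances

This section shows that the dependence of the exponent on the rank is real.

**Theorem 5.1** *There are an absolute constant $g_2$ and numbers $\underline\alpha_r$ with*

$$\underline\alpha_0=\tfrac12,\qquad\underline\alpha_r>\tfrac12\quad\text{and}\quad\underline\alpha_r\ge1-g_2r^{-1/3}\ln(r+1)\quad(r\ge1),$$

*for which the following holds. Fix $r\ge0$ and $\alpha<\underline\alpha_r$. For every sufficiently small $\tau>0$ there are a segment $d(t)$ of rank at most $r$ and $N\ge\tau^{-\alpha}$ parameter values such that:*

*(i) In Euclidean norms, $m$, $n$, $\|d(t)\|$ and $1/\rho(d(t))$ are at most a fixed power of $\ln(1/\tau)$ on the whole segment.*

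*(ii) For any two of these values, any two primal feasible points within $n\tau$ of the respective optimal values have a coordinate that is at least $3/4$ in one and at most $1/4$ in the other.*

*(iii) At these values, taken in increasing order, $z_0(d(t))$ alternates between $0$ and a number that is at least $4\tau$.*

A central point is within $n\mu$ of optimal. So (ii) gives $N_\mu\ge N$ for $0<\mu\le\tau$, which completes (3). By (iii), a piecewise linear approximation of the optimal value to accuracy $\tau$ needs $\Omega(N)$ pieces.

The construction iterates a finite configuration. Let $M\ge2$ be even and $0<\lambda\le1/2$. An *$(M,r,\lambda)$-alphabet* consists of vectors $P_a,Q_a\in\Re^r$ and numbers $w_a$, for $a=0,\dots,M-1$, all of Euclidean norm at most one, such that

$$\kappa(a,a')=w_{a'}-w_a+\langle P_a,Q_{a'}-Q_a\rangle$$

satisfies, for all $a\ne a'$,

$$\operatorname{sgn}(a'-a)\,\kappa(a,a')\ge100\big(\lambda^2+\lambda\|P_{a'}-P_a\|+\lambda\|Q_{a'}-Q_a\|\big). \tag{7}$$

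**Lemma 5.1** *Alphabets exist with the following parameters:*

*(a) $r=0$ and $\lambda^2=1/(100M)$, for every even $M$;*

*(b) $r=1$ and $\lambda^2=6/M$, for every sufficiently large even $M$;*

*(c) $M=2^L$, $r=O(L^3)$ and $\lambda=1/(8000L)$, for every $L\ge1$.*

Part (b) uses the lacunary curves with divergent area that go back to L. C. Young [21]. A related phenomenon occurs for vertical curves in the Heisenberg group [2]. Part (c) is the known low-rank approximation of the triangular sign matrix. The gap in (3) parallels the gap between the bounds of order $L^2$ and $L^3$ on the approximate rank of that matrix in [1].

**Proof:** For (a), take $w_a=a/M$.

For (b), let $p_l(t)=10^{-l}\cos(100^lt)$ and $q_l(t)=10^{-l}\sin(100^lt)$ for $l\ge0$. On $[0,1]$ define

$$p=\sum_lp_l,\qquad q=\sum_lq_l,\qquad w=5t-\tfrac12\sum_lp_lq_l-\sum_{l<l'}p_lq_{l'}.$$

The functions $p$ and $q$ are Hölder continuous with exponent $1/2$. Put $h=t'-t\ne0$, and let $J\ge1$ be the number of $l$ with $100^l|h|\le1$. The quantity

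$$Z=w(t')-w(t)+p(t)\big(q(t')-q(t)\big)$$

is $5h$ plus a sum of terms indexed by pairs $(l,l')$.

The term is $(p_l(t)-p_l(t'))q_{l'}(t')$ for $l<l'$, and $p_l(t)(q_{l'}(t')-q_{l'}(t))$ for $l>l'$. Together these have absolute value at most $\frac29\sum_l\min\{2\cdot100^{-l},|h|\}$. The term with $l=l'$ has absolute value at most $3\cdot100^{-l}$, and by Taylor's theorem it is within $100^lh^2$ of $h/2$. Summing separately over $l<J$ and $l\ge J$ gives

$$\operatorname{sgn}(h)Z\ge5|h|+\big(\tfrac12-\tfrac29\big)J|h|-5|h|\ge J|h|/4.$$

Let $P_a,Q_a,w_a$ be the values of $p/3,q/3,w/9$ at $a/M$. With $h=(a'-a)/M$, the left side of (7) is at least $J|h|/36$, and the right side is $O(|h|/\sqrt{M|h|})$. As $M\to\infty$, we have $J\to\infty$ uniformly for $|h|\le M^{-1/2}$, and $M|h|\to\infty$ uniformly for the other $h$. So (7) holds for large $M$.

For (c), write $a$ and $a'$ in binary. Then

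$$\operatorname{sgn}(a'-a)=\sum_{l=1}^L\mathbf 1[\text{the first }l-1\text{ bits agree}]\,(a_l'-a_l).$$

Each summand is the inner product of a vector depending on $a$ with one depending on $a'$, both of squared length at most $2$. Hence $\operatorname{sgn}(a'-a)/(8L)$ is such an inner product of vectors of length at most $1/2$. By the Johnson-Lindenstrauss lemma [7], these $2M$ vectors can be mapped into dimension $O(L^2\ln M)$ with all inner products changed by at most $1/(32L)$. Take the images as $P_a,Q_a$, and put $w_a=0$. The left side of (7) is then at least $1/(16L)=500\lambda$, which suffices.
**q.e.d.**

**Proof of Theorem 5.1:** Fix an alphabet. We prove the assertions for every $\alpha$ smaller than

$$\alpha^*=\frac{\ln M}{\ln(5M/\lambda^2)}.$$

This is enough. In case (a), $\alpha^*\to1/2$ as $M\to\infty$. In case (b), $\alpha^*>1/2$. In case (c), $\alpha^*=1-O(L^{-1}\ln(L+1))$.

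*Step 1: a game on words.* Let $i,j$ range over the words in $\{0,\dots,M-1\}^\ell$. Put

$$B=5M,\qquad t_i=\sum_{k=1}^\ell B^{-k}i_k,\qquad\epsilon=B^{-\ell}\lambda^{2\ell+2}.$$

Define

$$\kappa_{ll'}(i,j)=\begin{cases}\kappa(i_l,j_l)&l=l',\\ \langle P_{i_l}-P_{j_l},\,Q_{j_{l'}}\rangle&l<l',\\ \langle P_{i_l},\,Q_{j_{l'}}-Q_{i_{l'}}\rangle&l>l'.\end{cases}$$

Each $\kappa_{ll'}$ is bounded by $4$, and vanishes when the words agree in position $\min\{l,l'\}$. Let $K=\sum_{l,l'}\lambda^{l+l'}\kappa_{ll'}$. Then

$$K(i,j)=\Big\langle\sum_l\lambda^lP_{i_l},\ \sum_l\lambda^lQ_{j_l}\Big\rangle+(\text{a function of }i)+(\text{a function of }j). \tag{8}$$

With $\operatorname{par}(i)\in\{0,1\}$ the parity of $i_\ell$, the payoff is

$$\Gamma_t(i,j)=\epsilon\operatorname{par}(i)+(t-t_i)K(i,j).$$

It is a sum of terms that each depend on at most three letters of $i$ and at most three of $j$.

*Step 2: a small relaxation.* We use a relaxation of Sherali-Adams type [18]. Let $\mathcal V$ be the span of the functions of at most three letters of a word. It has a basis consisting of the constant $1$ and the indicators of the events that one, two or three given positions carry given nonzero letters. For a vector $x$ indexed by these indicators, let $\mathbb E_x$ be the linear functional on $\mathcal V$ with those values and with $\mathbb E_x1=1$.

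Let $\mathcal X$ be the set of $x$ for which $\mathbb E_x$ is nonnegative on every nonnegative function of at most three letters. Then

$$\mathcal X=\{x\ge0:\ Ex\le f\},$$

where $E$ and $f$ have entries in $\{0,\pm1\}$ and $E$ has $O(\ell^3)$ rows and columns. Constants here may depend on $M$. We include among the rows the implied inequalities that bound each coordinate by one. Each word $j$ defines a point $x^j\in\mathcal X$. The uniform distribution on words defines a point $\bar x$ at which every inequality has slack at least $M^{-3}$.

Apply $\mathbb E_x$ in the variable $i$ and $\mathbb E_y$ in the variable $j$. This extends the payoff to

$$\Gamma_t(x,y)=c_t^Tx+b_t^Ty+y^TG_tx.$$

There is no constant term, because $\Gamma_t$ vanishes on the pair of zero words. The coefficients are affine in $t$. They are bounded on $[0,1]$, since each is a signed sum of at most $64$ values of the payoff. By (8), $G_1-G_0$ has rank at most $r$.

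*Step 3: the key inequality.* Fix a word $j$, and let $\delta_j(x)=\sum_h\mathbb E_x\mathbf 1[i_h\ne j_h]$. We claim that, for all $x,y\in\mathcal X$,

$$\Gamma_{t_j}(x^j,y)=\epsilon\operatorname{par}(j),\qquad\Gamma_{t_j}(x,x^j)\ge\epsilon\operatorname{par}(j)+\epsilon\,\delta_j(x). \tag{9}$$

The equality is immediate. For the inequality, expand

$$(t_j-t_i)K(i,j)=\sum_{k,l,l'}Z_{kll'}(i),\qquad Z_{kll'}=B^{-k}(j_k-i_k)\,\lambda^{l+l'}\kappa_{ll'}(i,j),$$

and group the terms by $h=\min\{k,l,l'\}$. All terms of group $h$ vanish if $i_h=j_h$. By (7),

$$Z_{hhh}\ge100\epsilon\,\mathbf 1[i_h\ne j_h].$$

Also by (7), every term of the group satisfies $|Z_{kll'}|\le\varphi_k\psi_{ll'}Z_{hhh}$, where $\varphi_h=\psi_{hh}=1$ and, for $k,l,l'>h$,

$$\varphi_k=MB^{h-k},\qquad\psi_{hl}=\psi_{lh}=\frac{\lambda^{l-h-1}}{100},\qquad\psi_{ll'}=\frac{4\lambda^{l+l'-2h-2}}{100}.$$

Each of these inequalities involves at most three letters of $i$, so it is preserved by $\mathbb E_x$. Since $\sum\varphi_k\le5/4$ and $\sum\psi_{ll'}\le6/5$, group $h$ contributes at least $\frac12\mathbb E_xZ_{hhh}$. The total is therefore at least $50\epsilon\,\delta_j(x)$. Finally, $\operatorname{par}(i)\ge\operatorname{par}(j)-\mathbf 1[i_\ell\ne j_\ell]$. This proves (9).

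*Step 4: the linear program.* Let $d(t)$ be the instance

$$\min\big\{c_t^Tx+f^Tv:\ Ex+\sigma=f,\ \ G_tx-E^Tv+\sigma'=-b_t,\ \ x,v,\sigma,\sigma'\ge0\big\}.$$

It has $O(\ell^3)$ rows and columns, and its constraint matrix changes with rank at most $r$. For fixed $x\in\mathcal X$, duality shows that the least objective value is $\max_{y\in\mathcal X}\Gamma_t(x,y)$.

We next bound the condition measures. For a primal point, take $x=\bar x$. Let the entries of $v$ equal one, except on the rows that bound single coordinates, where they are taken large enough that $\sigma'\ge1$ componentwise. For a dual point, give the two blocks of equations the multipliers $-u$ and $-\bar x$. The dual slacks are then

$$c_t+E^Tu+G_t^T\bar x,\qquad f-E\bar x,\qquad u,\qquad\bar x,$$

and $u$ can be chosen in the same way as $v$.

Both points have norm polynomial in $\ell$, and all primal variables and dual slacks are at least $M^{-3}$. The constraint matrix contains an identity matrix, so after a perturbation of size $\xi\le1/2$ it has a right inverse of norm at most $2$. Primal feasibility is restored by a correction of norm at most $\xi\operatorname{poly}(\ell)$, and the dual slacks change by at most $\xi\operatorname{poly}(\ell)$. Hence $1/\rho(d(t))\le\operatorname{poly}(\ell)$.

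*Step 5: counting.* Choose the largest $\ell$ with $4n\tau\le\epsilon$. Then $\ell=O(\ln(1/\tau))$, which gives (i). The number of values $t_j$ is $M^\ell=\tau^{-\alpha^*+o(1)}$.

By (9), the optimal value at $t_j$ is $\epsilon\operatorname{par}(j)$. The $t_j$ are ordered lexicographically and $M$ is even, so (iii) holds.

Again by (9), a feasible point within $n\tau\le\epsilon/4$ of optimal at $t_j$ has $\delta_j(x)\le1/4$. Two distinct words differ in some position, and one of the two letters there is nonzero. The coordinate of $x$ belonging to that position and letter gives (ii).
**q.e.d.**

**Remark 1** Take the direct sum of $k$ copies of the instance with $r=0$, each with its own parameter, and let $\mu\le\tau/k$. The conditioning argument is unchanged, and the $N^k$ parameter vectors have pairwise distant central points. So the exponent $k/2$ in Theorem 3.1 cannot be lowered, even if factors polynomial in $n$ and $\mathcal K$ are allowed.

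The same is true of Theorem 3.2. A convex combination that is within $\epsilon/4$ of optimal must use a stored point at which the $k$ functions $\delta_j$ sum to at most $1/4$. No stored point can do this for two different $k$-tuples of words.

**Remark 2** In Theorem 5.1 the parameter can be confined to $b$, $c$ and $r$ individual entries of $A$. Write $G_1-G_0=\sum_{k\le r}\hat q_k\hat p_k^T$ with factors of polynomial size, and let $R_0=1+\max_k\|\hat p_k\|_1$. Add nonnegative variables $\pi_k,\chi_k$ and the equations

$$\pi_k-\hat p_k^Tx=R_0,\qquad\chi_k-(1+t)\pi_k=0,$$

and replace $t\hat p_k^Tx$ by $\chi_k-\pi_k-tR_0$.

The new variables are at least one at every feasible point. The columns of $\sigma,\pi,\chi,\sigma'$ form a block unit triangular matrix with polynomially bounded inverse. The multipliers of the new equations can be chosen to make the new dual slacks equal to one, before $u$ is chosen. Step 4 therefore still applies.

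For $r=1$, this shows that a single entry of $A$ moving together with $b$ and $c$ can force an exponent above $1/2$. By Theorem 3.1, neither change can do so alone.
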